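\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathrm{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\offschur}{offschur}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Hoffman--Wielandt theorem for the real Schur forms\\ of normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that any two real normal matrices $A$ and $B$ of size $n$ have real Schur forms that differ by at most $7\|A-B\|_\F$ in the Frobenius norm, without any assumption on eigenvalue gaps. The $2\times2$ blocks of the two forms must be allowed to be staggered. If $n$ is even and the blocks are confined to the fixed grid of Jacobi-like algorithms, the best constant lies between $\sqrt{n-1}$ and $\sqrt{n+1}$. We also determine, up to universal factors, the distance between the orthogonal similarity orbits of $A$ and $B$ in the Frobenius and spectral norms. In contrast with the complex case, the eigenvalue matching distance must be supplemented by a second term. In the squared Frobenius norm, this term is an area above the real points where the characteristic polynomials have opposite signs. The proof gives an $\mathcal{O}(n^3)$ construction, optimal within a factor $7$ in the Frobenius norm, of a real normal matrix with prescribed spectrum near a real normal matrix whose Schur decomposition is known.
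\end{abstract}

\section{Introduction}
The theorem of Hoffman and Wielandt~\cite{HW53}, published in 1953, is the basic global perturbation result for normal matrices. It says that two normal matrices $A$ and $B$ have diagonal forms that differ by at most $\|A-B\|_\F$. Equivalently, the Frobenius distance between their unitary similarity orbits is the optimal matching distance between their spectra. In 1983, Bhatia, Davis and McIntosh~\cite{BDM83} obtained the same conclusion in the spectral norm up to a universal constant, which was later shown to be less than $3$~\cite{BDK89}.

Algorithms working in real arithmetic use orthogonal transformations, and they return a real Schur form instead of a diagonal matrix. This is the case for the Jacobi-like algorithms of Bunse-Gerstner, Byers and Mehrmann~\cite[Alg.~2]{BBM93} and of Zhou and Brent~\cite{ZB03}, and for the methods based on the skew-symmetric part due to Mataigne and Gallivan~\cite{MG24} and to Mataigne and Absil~\cite{MA26}. The Hoffman--Wielandt theorem controls the eigenvalues of such an output, but it does not pair its blocks with those of an exact form, because an optimal matching can split conjugate pairs. The perturbation analysis in~\cite[Section~6]{MA26} needs the distance from a computed real Schur form to the nearest exact one, and it absorbs this distance in an unspecified factor~$\tau$. This raises the question of whether the real Schur form of a normal matrix is stable independently of the size and of the spectrum.

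The underlying nearness problem was considered in 1991 by Chu~\cite{Chu91}. He studied the approximation by real normal matrices with prescribed spectrum through a gradient flow, and related its stationary points to the Hoffman--Wielandt theorem. Parusi\'nski and Rond~\cite{PR18} constructed real Schur decompositions depending on several parameters under a condition on the discriminant. In operator algebras, the operator-norm distance between unitary orbits of normal elements is known to involve an index obstruction in addition to the spectra; see Hu and Lin~\cite{HL15}. For matrices, Loring and S{\o}rensen~\cite{LS13} showed that passing from $\C$ to $\R$ creates no new obstruction in the related problem of almost commuting orthogonal matrices. We are not aware of an earlier two-sided, dimension-free estimate for the distance between the orthogonal orbits of general real normal matrices.

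In this paper, we give such an estimate. For real normal $A,B\in\R^{n\times n}$ with eigenvalues $\lambda_j$ and $\mu_j$, we show that, up to universal factors,
\begin{equation}\label{eq:informal}
\min_{Q\in\mathrm{O}(n)}\|A-QBQ^\top\|_\F^2\ \asymp\ \min_{\sigma}\sum_{j=1}^n|\lambda_j-\mu_{\sigma(j)}|^2+\int_\Sigma h(x)\,\mathrm{d}x .
\end{equation}
Here, $\sigma$ ranges over the permutations, $\Sigma$ is the set of real points where the two characteristic polynomials have opposite signs, and $h(x)$ is the distance from $x$ to the nearest eigenvalue of $A$ or $B$. The last term has no complex counterpart and can exceed the matching term by a factor of order $n$. The upper bound is attained by a pair of real Schur forms, which yields a real Hoffman--Wielandt theorem with constant $7$. Analogous results hold in the spectral norm. The constants are explicit, but we do not claim that they are optimal.

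The stability question thus has a positive answer, provided a $2\times2$ block of one form may overlap two blocks of the other. On the fixed $2\times2$ grid of Jacobi-like algorithms, the worst-case amplification is asymptotically $\sqrt n$.

\paragraph{Organization of the paper}
Section~\ref{sec:main} defines the distances and states the main theorem, and section~\ref{sec:examples} illustrates it on two examples. The lower bound is proved in section~\ref{sec:lower}. The construction giving the upper bound occupies section~\ref{sec:upper}. Section~\ref{sec:jacobi} draws the consequences for Jacobi-like algorithms, and section~\ref{sec:nearest} those for Chu's problem.

\paragraph{Notation}
We write $\mathrm{O}(n)$ for the orthogonal group, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral or Euclidean norm. A \emph{spectrum} is a finite multiset of complex numbers that is invariant under conjugation, and $\sqcup$ is the union that adds multiplicities. The \emph{nodes} of a spectrum are its elements with nonnegative imaginary part, counted with multiplicity. A real node represents one eigenvalue and a nonreal node represents a conjugate pair. For $z=x+iy$, we set
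\[
R(z)=\begin{bmatrix}x&-y\\ y&x\end{bmatrix},
\]
so that
\begin{equation}\label{eq:blocks}
\|R(z)-R(w)\|_\F^2=2|z-w|^2,\qquad \|R(z)-R(w)\|_2=|z-w|.
\end{equation}

\section{The distance between two real normal matrices}\label{sec:main}
Every real normal matrix is orthogonally similar to a block diagonal matrix with one block $[z]$ for each real node $z$ and one block $R(z)$ for each nonreal node $z$~\cite[Thm.~2.5.8]{HJ13}. Such a matrix, with the blocks in any order, is a \emph{real Schur form}. Two real Schur forms with the same spectrum are similar by a permutation.

\subsection{Three distances}
Let $A,B\in\R^{n\times n}$ be normal, with spectra $\alpha=\{\lambda_1,\dots,\lambda_n\}$ and $\beta=\{\mu_1,\dots,\mu_n\}$. The \emph{matching distances} are
\[
\delta_\F=\min_\sigma\Big(\sum_{j}|\lambda_j-\mu_{\sigma(j)}|^2\Big)^{1/2},\qquad
\delta_2=\min_\sigma\max_j|\lambda_j-\mu_{\sigma(j)}|.
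\]
For $\xi\in\{\F,2\}$, the \emph{orbit distance} and the \emph{Schur distance} are
\[
d_\xi=\min_{Q\in\mathrm{O}(n)}\|A-QBQ^\top\|_\xi,\qquad s_\xi=\min\|S_A-S_B\|_\xi,
\]
where $S_A$ and $S_B$ range over the real Schur forms of $A$ and $B$. All these quantities depend only on the spectra, and we write $s_\xi(\alpha,\beta)$ when the spectra vary. Clearly, $d_\xi\le s_\xi$. The two classical results that we use are the following.

\begin{theorem}[\cite{HW53,BDM83,BDK89}]\label{thm:classical}
For normal matrices $A$ and $B$ of the same size, $\delta_\F\le\|A-B\|_\F$ and $\delta_2\le3\|A-B\|_2$.
\end{theorem}

\subsection{The parity term and the main theorem}
List the real eigenvalues of $A$ and of $B$ together, with multiplicity, as $t_1\le\dots\le t_{2m}$. Their number is even because each matrix contributes a number congruent to $n$ modulo $2$. Conjugate pairs contribute positive factors to a characteristic polynomial on the real line. Hence
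\begin{equation}\label{eq:Sigma}
\Sigma:=\{x\in\R\ |\ \det(A-xI)\det(B-xI)<0\}=\bigcup_{k=1}^m(t_{2k-1},t_{2k}).
\end{equation}
With $h(x)=\dist(x,\alpha\cup\beta)$, we define the \emph{parity terms}
\[
\eta_\F=\Big(\int_\Sigma h(x)\,\mathrm{d}x\Big)^{1/2},\qquad \eta_2=\sup_{x\in\Sigma}h(x).
\]
Both are zero if $\Sigma$ is empty.

\begin{theorem}\label{thm:main}
For every $n$ and all normal matrices $A,B\in\R^{n\times n}$,
\begin{align}
\max\big\{\delta_\F,\ \sqrt{2/\pi}\,\eta_\F\big\}&\le d_\F\le s_\F\le(2+\sqrt2)\,\delta_\F+2\sqrt2\,\eta_\F,\label{eq:mainF}\\
\max\big\{\delta_2/3,\ 2\eta_2\big\}&\le d_2\le s_2\le8\,\delta_2+6\,\eta_2.\label{eq:main2}
\end{align}
\end{theorem}

Since $2+\sqrt2+2\sqrt\pi<7$, the theorem gives $s_\F\le7d_\F$ and $s_2\le27d_2$. This is the real form of the Hoffman--Wielandt theorem.

\begin{corollary}\label{cor:HW}
Any normal matrices $A,B\in\R^{n\times n}$ have real Schur forms such that
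\[
\|S_A-S_B\|_\F\le7\,\|A-B\|_\F .
\]
They also have real Schur forms such that $\|S_A-S_B\|_2\le27\,\|A-B\|_2$.
\end{corollary}

\subsection{Two properties of the Schur distance}
A direct sum of real Schur forms is a real Schur form. Therefore, if $\alpha_k$ and $\beta_k$ have the same size for each $k$, then
\begin{equation}\label{eq:sum}
s_\F\Big(\bigsqcup_k\alpha_k,\bigsqcup_k\beta_k\Big)^2\le\sum_ks_\F(\alpha_k,\beta_k)^2,\qquad
s_2\Big(\bigsqcup_k\alpha_k,\bigsqcup_k\beta_k\Big)\le\max_ks_2(\alpha_k,\beta_k).
\end{equation}
The triangle inequality needs an argument, since a permutation that reorders the blocks of one form may tear apart the blocks of another.

\begin{lemma}\label{lem:metric}
Let $S_\alpha$ and $S_\beta$ be real Schur forms of size $n$ with spectra $\alpha$ and $\beta$. For $\xi\in\{\F,2\}$,
\[
s_\xi(\alpha,\beta)=\min_P\|S_\alpha-PS_\beta P^\top\|_\xi,
\]
where $P$ ranges over the permutation matrices. In particular, $s_\xi$ satisfies the triangle inequality.
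\end{lemma}
\begin{proof}
The minimum is at most $s_\xi$, because real Schur forms with the same spectrum are similar by a permutation. Conversely, let $S=S_\alpha$ and $T=PS_\beta P^\top$. Join two indices by an edge whenever they carry a $2\times2$ block of $S$, and by another edge whenever they carry a permuted $2\times2$ block of $T$. Each index lies on at most one edge of each kind. The components of this multigraph are thus paths and even cycles, along which the two kinds alternate. Both matrices split along the components. By~\eqref{eq:sum}, it suffices to treat one component.

For a path, number the indices in their order along it. Then $S$ and $T$ are both block diagonal, and each subdiagonal position is nonzero in exactly one of them. A common similarity by a diagonal matrix of signs makes these entries positive. We obtain two real Schur forms at distance $\|S-T\|_\xi$.

For a cycle, each index $j$ belongs to a block of $S$ with node $z_j$ and to a block of $T$ with node $w_j$. The diagonal entry in column $j$ of $S-T$ is $\re(z_j-w_j)$, and the rest of this column has norm at least $|\im z_j-\im w_j|$. So the column has norm at least $|z_j-w_j|$. The indices at odd positions along the cycle meet every block of $S$ and of $T$ exactly once, and hence define a bijection $z_j\mapsto w_j$ between the nodes. So do the indices at even positions. Take the bijection with the smaller sum of squares and put corresponding blocks in the same position. By~\eqref{eq:blocks}, the squared Frobenius distance of the resulting forms is at most $\sum_j|z_j-w_j|^2\le\|S-T\|_\F^2$, and their spectral distance is at most $\max_j|z_j-w_j|\le\|S-T\|_2$.

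The triangle inequality follows because the permutation matrices form a group acting by isometries.
\end{proof}

\section{Real and complex orbits: two simple examples}\label{sec:examples}
Over $\C$, the analogs of $\delta_\F$, $d_\F$ and $s_\F$ are equal. Over $\R$, they can all differ for $n=3$. Let
\[
A=\diag\big(1,R(i/\sqrt2)\big),\qquad B=\diag\big(-1,R(i/\sqrt2)\big).
\]
Write $[v]_\times$ for the matrix of the cross product with $v\in\R^3$. Then $A=e_1e_1^\top+[e_1]_\times/\sqrt2$, and the orbit of $B$ consists of the matrices $B_v=-vv^\top+[v]_\times/\sqrt2$ with $\|v\|_2=1$. For $c=e_1^\top v$, we find $\|A-B_v\|_\F^2=4-2c+2c^2$. The minimum is at $c=\frac12$, whereas permutations only give $c\in\{0,\pm1\}$. An optimal matching sends $1$ to $i/\sqrt2$ and $i/\sqrt2$ to $-1$. Thus
\[
\delta_\F^2=3,\qquad d_\F^2=\tfrac72,\qquad s_\F^2=4 .
\]
The constant $7$ in Corollary~\ref{cor:HW} therefore cannot be replaced by a number smaller than $\sqrt{8/7}$.

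The second example shows that the parity term is necessary. Let $n$ be even, let $A$ be the cyclic shift of size $n$, and let $B$ be obtained by negating one nonzero entry of $A$. The spectra are the $n$th roots of $1$ and of $-1$, so
\[
\delta_\F\le\pi/\sqrt n,\qquad\delta_2\le\pi/n.
\]
For every $Q\in\mathrm{O}(n)$, however, the orthogonal matrix $A^\top QBQ^\top$ has determinant $-1$ and hence the eigenvalue $-1$. Since $\|A-B\|_\F=2$, it follows that $d_\F=d_2=2$. Here $\Sigma=(-1,1)$ and $h(x)=1-|x|$ on $\Sigma$, so that $\eta_\F=\eta_2=1$. The unitary orbits approach each other as $n$ grows, while the orthogonal orbits stay apart.

\section{The lower bound}\label{sec:lower}
Each $x\in\Sigma$ is an eigenvalue of some matrix on the segment from $A$ to $B$. This bounds $h(x)$ pointwise, which is enough for the spectral norm. In the Frobenius norm, the contributions of all points of $\Sigma$ must be added without losing a logarithm.

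\subsection{An area inequality}
The region in the next lemma also appears in Biane's work on free convolution~\cite{Biane97}. The proof is the classical argument behind area theorems in conformal mapping, and we include it for completeness.

\begin{lemma}\label{lem:area}
Let $u_1,\dots,u_N\in\R$ and $m_1,\dots,m_N>0$. Set $U(z)=\sum_jm_j/|z-u_j|^2$, with $U(u_j)=+\infty$, and $M=\sum_jm_j$. Then $\area\{z\in\C\ |\ U(z)\ge1\}\le2\pi M$.
\end{lemma}
\begin{proof}
Assume first that $1$ is a regular value of $U$. The open set $K=\{U>1\}$ is bounded and contains the points $u_j$. Its boundary $\Gamma$ is a finite union of smooth closed curves, with outward normal $\nu$. Write $z=x+iy$ and let
\[
g(z)=yU(z)=-\im\sum_j\frac{m_j}{z-u_j}.
\]
This function is harmonic outside $K$ and equals $y$ on $\Gamma$. In polar coordinates, as $r\to\infty$,
\[
g=\frac{M\sin\theta}{r}+\mathcal{O}(r^{-2}),\qquad\partial_rg=-\frac{M\sin\theta}{r^2}+\mathcal{O}(r^{-3}).
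\]
Green's first identity, applied to $y$ in $K$ and to $g$ outside $K$, gives
\[
\area(K)+\int_{\C\setminus K}|\nabla g|^2=\int_\Gamma(y\,\partial_\nu y-g\,\partial_\nu g)=\int_\Gamma(g\,\partial_\nu y-y\,\partial_\nu g).
\]
By Green's second identity, the last integral does not change when $\Gamma$ is replaced by a large circle $|z|=r$. Its limit as $r\to\infty$ is $\int_0^{2\pi}2M\sin^2\theta\,\mathrm{d}\theta=2\pi M$. Hence $\area(K)\le2\pi M$.

In general, Sard's theorem provides regular values $c<1$ arbitrarily close to $1$. Applying the first part to $U/c$ gives $\area\{U\ge1\}\le\area\{U>c\}\le2\pi M/c$.
\end{proof}

\subsection{The cost of a change of sign}
\begin{theorem}\label{thm:lower}
For normal $A,B\in\R^{n\times n}$, we have $\eta_2\le\frac12\|A-B\|_2$ and $\eta_\F^2\le\frac\pi2\|A-B\|_\F^2$.
\end{theorem}
\begin{proof}
We may assume that $\Sigma$ is nonempty. Let $E=B-A$ and $x\in\Sigma$. The real function $t\mapsto\det(A+tE-xI)$ changes sign on $[0,1]$. So there are $t\in(0,1)$ and $v\ne0$ such that
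\[
(A-xI)v=-tEv,\qquad(B-xI)v=(1-t)Ev.
\]
Consequently,
\begin{equation}\label{eq:resolvent}
\|(A-xI)^{-1}E\|_2\ge\frac1t,\qquad\|(B-xI)^{-1}E\|_2\ge\frac1{1-t}.
\end{equation}
By normality, both resolvents have norm at most $1/h(x)$. Thus $h(x)\le\min\{t,1-t\}\|E\|_2$, which proves the first claim.

Let $v_1,\dots,v_n$ and $v_{n+1},\dots,v_{2n}$ be orthonormal bases of complex eigenvectors of $A$ and of $B$, with eigenvalues $\zeta_1,\dots,\zeta_{2n}$. Set
\[
u_j=\re\zeta_j,\qquad m_j=\tfrac14\|v_j^*E\|_2^2,\qquad\text{so that}\quad\sum_jm_j=\tfrac12\|E\|_\F^2.
\]
These numbers do not depend on $x$. By~\eqref{eq:resolvent},
\[
\sum_{j=1}^{2n}\frac{4m_j}{|\zeta_j-x|^2}=\|(A-xI)^{-1}E\|_\F^2+\|(B-xI)^{-1}E\|_\F^2\ge\frac1{t^2}+\frac1{(1-t)^2}\ge8.
\]
Discard the indices with $m_j=0$. If $|y|\le h(x)$, then $(x-u_j)^2+y^2\le2|\zeta_j-x|^2$ for all $j$, and therefore $\sum_jm_j/|x+iy-u_j|^2\ge1$. The set of points $x+iy$ with $x\in\Sigma$ and $|y|\le h(x)$ has area $2\eta_\F^2$. Lemma~\ref{lem:area} gives $2\eta_\F^2\le\pi\|E\|_\F^2$.
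\end{proof}

Theorems~\ref{thm:classical} and~\ref{thm:lower}, applied to $A$ and $QBQ^\top$, prove the lower bounds in Theorem~\ref{thm:main}.

\section{The construction}\label{sec:upper}
This section proves the upper bounds in Theorem~\ref{thm:main} by means of Algorithm~\ref{alg:match}. Step~I modifies the two spectra, at a cost comparable to their matching distance, until they differ only at the endpoints of the intervals in~\eqref{eq:Sigma}. Step~II carries one real eigenvalue across each interval. Step~III combines the results.

\begin{algorithm}[ht]
\caption{Matching of two real Schur forms}\label{alg:match}
\begin{algorithmic}
\State \textbf{Input:} Real Schur forms $S_\alpha,S_\beta\in\R^{n\times n}$ and $\xi\in\{\F,2\}$.
\State \textbf{Output:} A permutation matrix $P$ such that $\|S_\alpha-PS_\beta P^\top\|_\xi$ obeys the upper bound of Theorem~\ref{thm:main}.
\State \textbf{step I.1:} Find a matching that attains $\delta_\xi$, add the links, and orient the cycles.
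\State \textbf{step I.2:} Form the spectra $\alpha'$ and $\beta'$ by the rules~\eqref{eq:rules}.
\For{each nonempty interval $(t_{2k-1},t_{2k})$}
\State \textbf{step II:} Build the staggered forms~\eqref{eq:staggered} across the interval.
\EndFor
\State \textbf{step III:} Return the product $P$ of the permutations found for $(\alpha,\alpha')$, $(\alpha',\beta')$ and $(\beta',\beta)$.
\end{algorithmic}
\end{algorithm}

\subsection{Step I.1: Orienting an optimal matching}\label{sec:graph}
Fix a permutation $\sigma$ that attains $\delta_\xi$. Consider the bipartite multigraph whose vertices are the nodes of $\alpha$ and the nodes of $\beta$, with repeated nodes kept as distinct vertices. For each $j$, draw an \emph{edge} between the nodes representing $\lambda_j$ and $\mu_{\sigma(j)}$. The length $\ell_e$ of an edge $e$ is the distance between its ends. Folding the plane onto the upper half-plane does not increase distances, so this length is at most $|\lambda_j-\mu_{\sigma(j)}|$. Nonreal nodes have degree two and real nodes have degree one.

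For $k=1,\dots,m$, add a \emph{link} between the real nodes $t_{2k-1}$ and $t_{2k}$. Now every vertex has degree two, so the multigraph is a disjoint union of cycles. Orient each cycle. Every link then goes from a \emph{tail} to a \emph{head}, and every real node is exactly one of these. Call an edge of the matching \emph{active} if it points from $\alpha$ to $\beta$. Reversing a cycle exchanges its active and inactive edges. We can therefore choose the orientations so that
\begin{equation}\label{eq:active}
\sum_{e\text{ active}}\ell_e^2\le\tfrac12\delta_\F^2\quad\text{if }\xi=\F,\qquad\qquad\max_e\ell_e\le\delta_2\quad\text{if }\xi=2.
\end{equation}

A node of $\alpha$ lies on an active edge exactly when its outgoing arc is not a link. A node of $\beta$ lies on one exactly when its incoming arc is not a link. This has three consequences.
\begin{itemize}
\item The active edges are vertex-disjoint and cover all nonreal nodes.
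\item A real node on an active edge is a head if it belongs to $\alpha$, and a tail if it belongs to $\beta$.
\item Any other real node is a tail if it belongs to $\alpha$, and a head if it belongs to $\beta$.
\end{itemize}

\subsection{Step I.2: Reduction to the real endpoints}
Define spectra $\alpha'$ and $\beta'$ of size $n$ as follows. Real nodes that lie on no active edge are left unchanged. For an active edge from $z$ to $w$, the eigenvalues represented by its ends are replaced according to the rules
\begin{equation}\label{eq:rules}
\begin{array}{ll|l|l}
z&w&\text{from $\alpha$ to $\alpha'$}&\text{from $\beta$ to $\beta'$}\\ \hline
\text{nonreal}&\text{nonreal}&\{z,\bar z\}\to\{w,\bar w\}&\{w,\bar w\}\to\{w,\bar w\}\\
\text{nonreal}&\text{real}&\{z,\bar z\}\to\{w,w\}&\{w\}\to\{w\}\\
\text{real}&\text{nonreal}&\{z\}\to\{z\}&\{w,\bar w\}\to\{z,z\}\\
\text{real}&\text{real}&\{z\}\to\{w\}&\{w\}\to\{z\}.
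\end{array}
\end{equation}
Let $h'(x)=\dist(x,\alpha'\cup\beta')$.

\begin{lemma}\label{lem:reduction}
There is a spectrum $\gamma$, all of whose points lie in $\alpha\cup\beta$, such that
\begin{equation}\label{eq:gamma}
\alpha'=\gamma\sqcup\{\text{tails}\},\qquad\beta'=\gamma\sqcup\{\text{heads}\}.
\end{equation}
If $\xi=\F$, then
\begin{equation}\label{eq:redF}
s_\F(\alpha,\alpha')+s_\F(\beta',\beta)\le\sqrt2\,\delta_\F,\qquad\int_\Sigma h'\le\Big(\eta_\F+\frac{\delta_\F}{\sqrt2}\Big)^2.
\end{equation}
If $\xi=2$, then $s_2(\alpha,\alpha')+s_2(\beta',\beta)\le2\delta_2$ and $h'\le\eta_2+\delta_2$ on $\Sigma$.
\end{lemma}
\begin{proof}
In~\eqref{eq:rules}, a real $z$ is a head and a real $w$ is a tail. Let the four rows contribute $\{w,\bar w\}$, $\{w\}$, $\{z\}$ and nothing, respectively, to $\gamma$. What remains in $\alpha'$ is one copy of each tail, and what remains in $\beta'$ is one copy of each head. This proves~\eqref{eq:gamma}.

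Perform each replacement in place on the corresponding block. By~\eqref{eq:blocks}, each row has a total squared Frobenius cost of $2\ell_e^2$ over the two spectra, and a spectral cost of at most $\ell_e$ in each. With~\eqref{eq:sum} and~\eqref{eq:active}, we obtain $s_\F(\alpha,\alpha')^2+s_\F(\beta',\beta)^2\le\delta_\F^2$ if $\xi=\F$, and $s_2(\alpha,\alpha'),\,s_2(\beta',\beta)\le\delta_2$ if $\xi=2$. This gives the bounds on the Schur distances.

Each active edge $e$ removes at most one node $\zeta_e$ from the union of the two spectra. The other end of $e$, at distance $\ell_e$ from $\zeta_e$, stays in the union. For real $x$, consider a node of $\alpha\cup\beta$ nearest to $x$. Either it stays, and $h'(x)\le h(x)$, or it is some $\zeta_e$, and
\[
h'(x)\le h(x)+\ell_e\qquad\text{with}\qquad h(x)\ge|x-\re\zeta_e|.
\]
This settles the case $\xi=2$. It also shows that, for every $\theta>0$,
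\[
h'(x)\le(1+\theta)h(x)+\sum_e\max\{0,\ \ell_e-\theta|x-\re\zeta_e|\},
\]
where the sum is over the active edges that remove a node. The term indexed by $e$ has integral $\ell_e^2/\theta$ over $\R$. For $\xi=\F$, we get $\int_\Sigma h'\le(1+\theta)\eta_\F^2+\delta_\F^2/(2\theta)$. The infimum over $\theta$ is $\eta_\F^2+\sqrt2\,\eta_\F\delta_\F$, and~\eqref{eq:redF} follows.
\end{proof}

\subsection{Step II: Carrying a real eigenvalue across an interval}
Changing a diagonal entry from $p$ to $q$ has squared cost $(q-p)^2$. When there are complex eigenvalues close to the interval $(p,q)$, it can be much cheaper to shift a chain of $2\times2$ blocks by one index. The two resulting pairings of the indices are those of Kitaev's chain~\cite{Kitaev01}, in which the unpaired index sits at an end. We select the blocks with a row of tangent discs.

\begin{lemma}\label{lem:transport}
Let $p<q$, let $\gamma_0$ be a spectrum without real points, and let $g(x)=\dist(x,\gamma_0\cup\{p,q\})$. Then
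\[
s_\F\big(\gamma_0\sqcup\{p\},\gamma_0\sqcup\{q\}\big)^2\le8\int_p^qg(x)\,\mathrm{d}x,\qquad
s_2\big(\gamma_0\sqcup\{p\},\gamma_0\sqcup\{q\}\big)\le6\max_{[p,q]}g.
\]
\end{lemma}
\begin{proof}
Set $u_0=p$. Given $u_{k-1}<q$, let $u_k\in(u_{k-1},q]$ be the largest number such that the open disc with diameter $[u_{k-1},u_k]$ contains no point of $\gamma_0$. Explicitly,
\begin{equation}\label{eq:discs}
u_k=\min\Big(\{q\}\cup\Big\{x+\frac{y^2}{x-u_{k-1}}\ \Big|\ x+iy\in\gamma_0,\ x>u_{k-1}\Big\}\Big).
\end{equation}
If $u_k<q$, the boundary of this disc contains a node $z_k$ of $\gamma_0$, and $u_{k-1}<\re z_k<u_k$. These nodes are distinct, so the process ends with $u_N=q$ for some $N$. Set $z_N=q$.

Let $r_k=(u_k-u_{k-1})/2$. The $k$th open disc contains no point of $\gamma_0\cup\{p,q\}$, so $g(x)\ge\min\{x-u_{k-1},u_k-x\}$ on its diameter. Hence
\begin{equation}\label{eq:radii}
\sum_{k=1}^Nr_k^2\le\int_p^qg,\qquad r:=\max_kr_k\le\max_{[p,q]}g.
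\end{equation}
For $k=1,\dots,N$, write $z_k=x_k+iy_k$, $a_k=x_k-u_{k-1}$ and $b_k=u_k-x_k$, and set $b_0=0$. Since $z_k$ lies on the $k$th circle, we have $a_k+b_k=2r_k$ and $y_k^2=a_kb_k$.

Consider the real Schur forms
\begin{equation}\label{eq:staggered}
S=\diag\big(p,R(z_1),\dots,R(z_{N-1})\big),\qquad T=\diag\big(R(z_1),\dots,R(z_{N-1}),q\big).
\end{equation}
The diagonal of $T-S$ equals $a_k+b_{k-1}$ at position $2k-1$ and vanishes at the even positions. The off-diagonal parts of $S$ and $T$ have disjoint supports. Therefore,
\[
\|T-S\|_\F^2=\sum_{k=1}^N\big((a_k+b_{k-1})^2+4y_k^2\big)\le\sum_{k=1}^N\big(2a_k^2+2b_k^2+4a_kb_k\big)=8\sum_{k=1}^Nr_k^2.
\]
In the spectral norm, the diagonal of $T-S$ contributes at most $4r$ and each of the two off-diagonal parts at most $r$. So $\|T-S\|_2\le6r$. Append the blocks of the unused nodes of $\gamma_0$ to both forms in the same order, and conclude by~\eqref{eq:radii}.
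\end{proof}

\subsection{Step III: Proof of the upper bounds}
For each nonempty interval $I_k=(t_{2k-1},t_{2k})$, let $D_k$ be the open disc with diameter $I_k$, and let $\gamma_k$ be the part of $\gamma$ in $D_k$. The discs are pairwise disjoint. No $\gamma_k$ has a real point, because $I_k$ contains no eigenvalue of $A$ or $B$. Moreover, a point outside $D_k$ is at least as far from $x\in I_k$ as the nearest endpoint of $I_k$. By~\eqref{eq:gamma}, this gives
\[
\dist\big(x,\gamma_k\cup\{t_{2k-1},t_{2k}\}\big)=h'(x)\qquad\text{for }x\in I_k.
\]
Again by~\eqref{eq:gamma}, $\alpha'$ and $\beta'$ split into a common part and, for each such $k$, the two spectra $\gamma_k\sqcup\{t_{2k-1}\}$ and $\gamma_k\sqcup\{t_{2k}\}$, one in $\alpha'$ and the other in $\beta'$. Lemma~\ref{lem:transport} and~\eqref{eq:sum} yield
\[
s_\F(\alpha',\beta')^2\le8\int_\Sigma h',\qquad s_2(\alpha',\beta')\le6\sup_\Sigma h',
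\]
where both right-hand sides are zero if $\Sigma$ is empty. By the triangle inequality and Lemma~\ref{lem:reduction},
\[
s_\F(\alpha,\beta)\le\sqrt2\,\delta_\F+2\sqrt2\Big(\eta_\F+\frac{\delta_\F}{\sqrt2}\Big),\qquad
s_2(\alpha,\beta)\le2\delta_2+6(\eta_2+\delta_2).
\]
These are the upper bounds in~\eqref{eq:mainF} and~\eqref{eq:main2}, and Theorem~\ref{thm:main} is proved. \qed

Each of the three comparisons was made with an explicit pair of real Schur forms. Once forms $S_{\alpha'}$ and $S_{\beta'}$ are fixed, each comparison is thus realized by an explicit permutation similarity. The product of the three permutations is the output of Algorithm~\ref{alg:match}.

\section{Perturbation analysis for Jacobi-like algorithms}\label{sec:jacobi}
In this section, $n$ is even. Real Jacobi-like algorithms work on the fixed grid of cells $\{1,2\},\dots,\{n-1,n\}$. As in~\cite{MA26}, $\offschur(T)$ is the Frobenius norm of the part of $T$ outside the $2\times2$ diagonal blocks of this grid.

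\subsection{Schur forms on a fixed grid}
We call a real Schur form $S$ \emph{aligned} if $\offschur(S)=0$. Let $a_\F$ be the smallest value of $\|S_A-S_B\|_\F$ over the aligned forms of $A$ and $B$. The next theorem shows that the staggering in~\eqref{eq:staggered} cannot be avoided.

\begin{theorem}\label{thm:aligned}
Let $n$ be even. For all normal $A,B\in\R^{n\times n}$, we have $a_\F\le\sqrt{n+1}\,\delta_\F$. The smallest constant $c_n$ such that $a_\F\le c_n\|A-B\|_\F$ for all such pairs satisfies
\[
\sqrt{n-1}\le c_n\le\sqrt{n+1}.
\]
\end{theorem}
\begin{proof}
Take the multigraph of subsection~\ref{sec:graph} for $\xi=\F$, without the links. It has $n$ edges. Its components are even cycles of nonreal nodes, and paths whose ends are their only real nodes. Let $L$ be the sum of the squared edge lengths of a component. We match the blocks of this component at a squared cost of at most $(n+1)L$.

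On a cycle, match the blocks along the cheaper of the two sets of alternate edges. By~\eqref{eq:blocks}, this costs at most $L$.

On a path $z_0,\dots,z_k$ with $k$ odd, the ends belong to different matrices and $k\le n-1$. Match $R(z_{2j-1})$ with $R(z_{2j})$ for $1\le j\le(k-1)/2$, at a cost of at most $2L$. Match $[z_0]$ with $[z_k]$, at a cost of at most $kL$ by the Cauchy--Schwarz inequality.

If $k$ is even, the ends belong to the same matrix and $k\le n$. Match $R(z_{2j})$ with $R(z_{2j+1})$ for $1\le j\le k/2-1$, at a cost of at most $2L$. Match $\diag(z_0,z_k)$ with $R(z_1)$, at a cost of $|z_0-z_1|^2+|z_k-z_1|^2\le(k-1)L$.

Placing all matched $2\times2$ pieces before the $1\times1$ pieces gives two aligned forms. Summing over the components, we get $a_\F^2\le(n+1)\delta_\F^2$. Theorem~\ref{thm:classical} then gives $c_n\le\sqrt{n+1}$.

For the lower bound, let $y>0$ and
\begin{align*}
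A&=\diag\big(0,\ R(2+iy),R(4+iy),\dots,R(n-2+iy),\ 2n\big),\\
B&=\diag\big(R(1+iy),R(3+iy),\dots,R(n-3+iy),\ n-1,\ 2n\big).
\end{align*}
Then $\|A-B\|_\F^2=n-1+2(n-2)y^2$. In an aligned form of either matrix, the two real eigenvalues share a cell. If the entries $2n$ of the two forms have the same position, then so do the entries $0$ and $n-1$. Otherwise, an entry $2n$ faces a diagonal entry that is at most $n-1$. In both cases the forms differ by at least $n-1$. Letting $y\to0$ gives $c_n\ge\sqrt{n-1}$.
\end{proof}

Since $d_\F\le a_\F$, Theorem~\ref{thm:aligned} and the second example of section~\ref{sec:examples} also show that, for even $n$, the worst-case ratio $d_\F/\delta_\F$ between the real and the complex orbit distances lies between $\frac2\pi\sqrt n$ and $\sqrt{n+1}$.

\subsection{From a computed form to an exact form}
We can now bound the factor $\tau$ of~\cite[Section~6]{MA26} for an orthogonal $Q$. Let $A$ be real normal, and suppose that $\|Q^\top AQ-\widehat S\|_\F\le\varepsilon$, where $\widehat S$ is a real Schur form in the sense of section~\ref{sec:main}. By Corollary~\ref{cor:HW}, there are a real Schur form $S$ of $A$ and a permutation matrix $P$ with $\|P^\top\widehat SP-S\|_\F\le7\varepsilon$. Hence
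\begin{equation}\label{eq:tau}
\|A(QP)-(QP)S\|_\F\le8\varepsilon .
\end{equation}
So $\tau=8$ is admissible once the columns of $Q$ may be reordered. In practice, the computed diagonal blocks are not exactly normal. The following result uses only the stopping criterion.

\begin{corollary}\label{cor:stop}
Let $A\in\R^{n\times n}$ be normal with $n$ even, and let $Q\in\mathrm{O}(n)$. There are an orthogonal matrix $G$ with $\offschur(G)=0$, a permutation matrix $P$ and a real Schur form $S$ of $A$ such that
\[
\|A(QGP)-(QGP)S\|_\F\le10\,\offschur(Q^\top AQ).
\]
\end{corollary}
\begin{proof}
Let $T=Q^\top AQ$ and $\omega=\offschur(T)$. Write the $j$th diagonal block of $T$ as $T_j=a_jI_2+b_jJ+H_j$, where $J=R(i)$ and $H_j$ is symmetric with eigenvalues $\pm c_j$. Since $J$ and $H_j$ anticommute, $T_jT_j^\top-T_j^\top T_j=4b_jJH_j$, whose trace norm is $8|b_jc_j|$.

Let $X_j$ and $Y_j$ be the remaining parts of the $j$th block row and block column of $T$. The normality of $T$ gives $T_jT_j^\top-T_j^\top T_j=Y_j^\top Y_j-X_jX_j^\top$. Taking trace norms,
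\[
8\sum_j|b_jc_j|\le\sum_j\big(\|X_j\|_\F^2+\|Y_j\|_\F^2\big)=2\omega^2 .
\]
Removing the smaller of $b_jJ$ and $H_j$ makes $T_j$ normal, at a squared cost of $2\min\{b_j^2,c_j^2\}\le2|b_jc_j|$. These blocks form a block diagonal normal matrix $N$ with $\|T-N\|_\F^2\le\frac32\omega^2$. Choose $G$ block by block so that $G^\top NG$ is a real Schur form. Then~\eqref{eq:tau} applies to $QG$ with $\varepsilon=\sqrt{3/2}\,\omega$, and $8\sqrt{3/2}<10$.
\end{proof}

\section{Nearest real normal matrix with prescribed spectrum}\label{sec:nearest}
The real normal matrices with spectrum $\beta$ form a single orthogonal orbit. When the matrix $A$ to be approximated is itself normal, the optimal value in Chu's problem~\cite{Chu91} is therefore $d_\F$. It is also the backward error of the approximate spectrum $\beta$ under perturbations that keep $A$ real and normal. Theorem~\ref{thm:main} estimates it from the eigenvalues alone, and Algorithm~\ref{alg:match} provides a near minimizer.

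\begin{corollary}\label{cor:chu}
Let a real Schur decomposition $A=QS_\alpha Q^\top$ of a normal matrix $A\in\R^{n\times n}$ and a spectrum $\beta$ of size $n$ be given. In $\mathcal{O}(n^3)$ exact arithmetic operations and comparisons, one can compute a real normal matrix $B^\star$ with spectrum $\beta$ such that
\[
\|A-B^\star\|_\F\le7\min\big\{\|A-B\|_\F\ \big|\ B\in\R^{n\times n}\text{ normal with spectrum }\beta\big\}.
\]
\end{corollary}
\begin{proof}
Let $P$ be the output of Algorithm~\ref{alg:match} for $\xi=\F$, and set $B^\star=QPS_\beta P^\top Q^\top$. By section~\ref{sec:upper} and the lower bound in~\eqref{eq:mainF},
\[
\|A-B^\star\|_\F\le(2+\sqrt2)\,\delta_\F+2\sqrt2\,\eta_\F\le7d_\F.
\]
The matching in step~I.1 is an assignment problem, which takes $\mathcal{O}(n^3)$ operations~\cite{EK72}. The rest of steps~I and~III takes $\mathcal{O}(n^2)$ operations. Step~II evaluates~\eqref{eq:discs} $\mathcal{O}(n)$ times in total. Forming $B^\star$ takes $\mathcal{O}(n^3)$ operations.
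\end{proof}

\section{Conclusion}
Up to universal factors, the distance between the orthogonal orbits of two real normal matrices is determined, in the Frobenius and spectral norms, by an optimal matching of the eigenvalues and by the parity term. As a consequence, the real Schur form is stable under real normal perturbations with a constant independent of the size and of the gaps, whereas a fixed $2\times2$ grid loses a factor asymptotic to $\sqrt n$ in the Frobenius norm. The best Frobenius constant in Corollary~\ref{cor:HW} lies between $\sqrt{8/7}$ and $7$. Its value remains open, as does the complexity of computing $d_\F$ exactly.

\end{document}
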